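\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RRR}{\mathbb R}
\newcommand{\CCC}{\mathfrak C}
\newcommand{\FFF}{\mathcal F}
\newcommand{\MMM}{\mathcal M}
\newcommand{\Om}{\Omega}
\newcommand{\ve}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\lam}{\lambda}
\newcommand{\pl}{\partial}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sing}{sing}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Int}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{zam}{Remark}

\title{In higher dimensions the singular points of a solution to Newton's least
resistance problem can be dense in an open set}
\author{Claude}
\date{Autonomous unpublished manuscript}

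\begin{document}
\maketitle

\begin{abstract}
Let $u$ minimize Newton's resistance $\int_\Om(1+|\nabla u|^2)^{-1}dx$ among convex
functions $0\le u\le M$ on a convex body $\Om\subset\RRR^n$. For $n=2$, Plakhov proved
that every extreme point of the epigraph of $u$ is a limit of singular points, and
conjectured that the singular set is closed and nowhere dense. We show that the theorem
holds in all dimensions and that the conjecture does not. We solve Newton's problem
exactly, in the class of all convex functions, for a family of bases indexed by closed
subsets of the sphere $S^{n-2}$. For $n\ge3$ the family contains polytopes for which the
singular set of the unique solution is not closed, and bases for which the closure of
this set has positive measure. For $n\ge4$ and a generic base of the family, the singular
set is dense in an open set. Plakhov's theorem is proved for every $n$ and for every
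continuous integrand that is not affine on any open set.
\end{abstract}

\begin{quote}{\small {\bf Key words and phrases:} Newton's problem of least resistance,
convex geometry, singular set, circumscribed bodies, method of nose stretching.}
\end{quote}

\section{Introduction}

{\bf 1.1.}\, In Newton's model \cite{N}, a convex body travels through a medium of
non-interacting particles that bounce off it elastically. If the front surface of the body
is the graph of a convex function $u$, the drag is proportional to
\begin{equation}\label{F}
F(u)=\int_\Om f(\nabla u(x))\,dx,
\end{equation}
where
\begin{equation}\label{newton}
f(\xi)=\frac1{1+|\xi|^2}.
\end{equation}
Newton found the best body of revolution. Buttazzo and Kawohl \cite{BK} asked for the
minimum of $F$ in the whole class
$$
\CCC_M=\{u:\Om\to\RRR:\ 0\le u\le M,\ u\text{ is convex}\}.
$$
Here $M>0$, and the \emph{base} $\Om\subset\RRR^n$ is a convex body, that is, a compact
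convex set with nonempty interior. The physical case is $n=2$. Since $F$ ignores the
values of $u$ on $\pl\Om$, we take all functions to be lower semicontinuous.

A solution exists for all $\Om$ and $M$; see \cite{BFK} and \cite[Section 2]{LWZ}. On the
disc it is not radial \cite{BrFK}. The problem has been studied in several subclasses of
$\CCC_M$ \cite{LP,LZ}, but Lokutsievskiy, Wachsmuth and Zelikin \cite{LWZ} showed that the
shapes proposed there are not optimal in $\CCC_M$. We know of no published exact solution
in the full class for any base of dimension $n\ge2$.

Computations \cite{LO,W} suggest that for $n=2$ a solution consists of developable pieces
glued along a few singular curves. A boundary point of a convex set $D$ is called
\emph{regular} if there is only one hyperplane of support at it, and \emph{singular}
otherwise. We write $\sing(D)$ and $\ext(D)$ for the sets of singular and extreme points
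of $D$, and $\sing(u)$ for the set of interior points of $\Om$ at which $u$ is not
differentiable. Using his method of nose stretching \cite{nose}, Plakhov \cite{P} proved
that for $n=2$ every solution satisfies
\begin{equation}\label{ext}
\ext(\epi u)\subset\overline{\sing(\epi u)}.
\end{equation}
His theorem covers all $f\in C^2$ for which the smallest eigenvalue of $f''$ vanishes only
on a nowhere dense set. Restrictions on the dihedral angles at singular points were
obtained later in \cite{ridge}.

Inclusion \eqref{ext} says nothing in a region where singular points are dense. This
possibility is pointed out in both \cite{nose} and \cite{P}, and it is conjectured in
\cite{P} that \emph{the set $\sing(u)$ is closed and nowhere dense}.

\medskip
{\bf 1.2.}\, We show that in higher dimensions both parts of this conjecture fail for
Newton's integrand \eqref{newton}, whereas \eqref{ext} remains true. A counterexample has
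to be a global minimizer, so the main task is to solve Newton's problem exactly for a
sufficiently large family of bases.

Write $x=(y,t)\in\RRR^{n-1}\times\RRR$. Call a closed subset $S$ of the unit sphere in
$\RRR^{n-1}$ \emph{admissible} if the origin lies in the interior of $\conv S$, and put
$$
\gamma(y)=\max_{v\in S}\langle v,y\rangle,\qquad K=\{y:\gamma(y)\le1\}.
$$
Thus $K$ is a convex body circumscribed about the unit ball. The function $\gamma$ is
differentiable at $y$ exactly when the maximum is attained at a single $v$. In that case
$\nabla\gamma(y)=v$, so that $|\nabla\gamma|=1$ almost everywhere.

Our main result is the following.

\begin{theorem}\label{t1}
Let $n\ge2$, $M>1$, and let $f$ be given by \eqref{newton}. There are $\ve_0>0$ and $c>0$,
depending only on $n$ and $M$, such that for each $0<\ve<\ve_0$ there exist $b>1$ and a
concave $C^1$ function $h:(-\infty,b]\to[0,M]$ with
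$$
h=M\ \text{ on }(-\infty,1],\qquad h''<0\ \text{ on }(1,b],\qquad h(b)=0,
$$
that have the following property. For any admissible $S$ let
$$
\Om=\{(y,t):\ |t|\le1,\ \ \ve\gamma(y)\le1+b(1-|t|)\},
$$
$$
u_0(y,t)=M-(1-|t|)\;h\Big(\frac{\ve\gamma(y)-1}{1-|t|}\Big)
$$
(with $u_0=M$ for $|t|=1$). Then $u_0\in\CCC_M$, and for all $u\in\CCC_M$
\begin{equation}\label{stab}
F(u)\ge F(u_0)+\frac c{|\Om|}\Big(\int_\Om|u-u_0|\,dx\Big)^2 .
\end{equation}
In particular, $u_0$ is the unique solution to Newton's problem on $\Om$.
\end{theorem}

The base is a thin plate: the union of two truncated cones with cross sections homothetic
to $K$. The profile $h$ solves the initial value problem \eqref{ode} below. Neither $h$
nor $\ve_0$ depends on $S$, so we are free to make $S$ as irregular as we like.

\begin{corollary}\label{cor}
Let $M>0$ and let $f$ be given by \eqref{newton}. In each of the following cases there is
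a base $\Om\subset\RRR^n$ for which the solution $u$ is unique and has the stated property.

{\rm(a)} $n\ge3$, $\Om$ is a polytope, and $\sing(u)$ is not closed in $\Int\Om$.

{\rm(b)} $n\ge3$, and the closure of $\sing(u)$ has positive Lebesgue measure.

{\rm(c)} $n\ge4$, and $\sing(u)$ is dense in a nonempty open subset of $\Om$.
\end{corollary}

For large $n$ the open set in (c) can be made to occupy nearly all the volume of $\Om$;
see Remark \ref{large}. On the positive side we prove the following.

\begin{theorem}\label{t2}
Let $n\ge1$, and let $f:\RRR^n\to\RRR$ be continuous and not affine on any nonempty open
set. Then every minimizer $u$ of \eqref{F} in $\CCC_M$ satisfies \eqref{ext}.
\end{theorem}

The hypothesis of \cite{P} implies ours. Some such hypothesis is needed:
\cite[Remark 2]{P} gives integrands with affine pieces for which \eqref{ext} fails.

\begin{zam}\label{planar}
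We do not settle the conjecture for $n=2$ and the integrand \eqref{newton}. In \cite{P},
however, it is formulated for general $f$, and in that generality it fails in the plane
for an elementary reason. Add to Newton's resistance a multiple of the surface area:
$$
f(\xi)=(1+|\xi|^2)^{-1}+\kappa\sqrt{1+|\xi|^2},\qquad 0<\kappa<2 .
$$
This $f$ satisfies the hypothesis of \cite{P} and attains its minimum on a circle
$|\xi|=\rho>0$. Hence, for large $M$, the function $u=M-\rho\dist(x,\pl\Om)$ is a
solution. (Optimality of surfaces of constant slope in models of this kind is well known
\cite{Y}.) Suppose that corners are dense in $\pl\Om$. If $u$ were differentiable in a
disc, the nearest point map would send the disc continuously onto a connected subset of
$\pl\Om$ without corners, that is, onto a single regular point. The disc would then lie on
one normal line. So $\sing(u)$ is dense in $\Om$. This argument is not available for
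\eqref{newton}, which has no minimum and whose Hessian has a negative eigenvalue
everywhere.
\end{zam}

Several ideas used below come from earlier work. The variation in the proof of Theorem
\ref{t2} is Plakhov's \cite{nose,P}. The new step is to iterate it with a single point,
which replaces the two-point stretching of \cite{P}. For $n=2$ our base is a long hexagon,
and the optimal body is the convex hull of the base and a curve in a vertical plane of
symmetry. Bodies of that type were studied over the disc by Lokutsievskiy and Zelikin
\cite{LZ}. We bound some partial derivatives of a convex function in terms of the
remaining one by evaluating its tangent plane at a boundary point. Plakhov and Protasov
\cite[Lemma 1]{PP} used this device to study local minimality of flat surfaces.

Corollary \ref{cor} follows from Theorem \ref{t1} and the next lemma. The lemma is a case
of Zamfirescu's theorem on the density of ambiguous loci \cite{Z}; a short proof is given
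in Section \ref{sec tech}.

\begin{lemma}\label{l dense}
Let $n\ge4$. For a Baire generic admissible set $S$ (in the Hausdorff metric), the points
at which $\gamma$ is not differentiable are dense in $\RRR^{n-1}$.
\end{lemma}

\begin{proof}[Proof of Corollary \ref{cor}]
The problem is invariant under homotheties of $\RRR^{n+1}$, so we may assume that $M>1$.
Take $\Om$ and $u_0$ from Theorem \ref{t1}, and let
$$
\Om_1=\{(y,t)\in\Int\Om:\ \ve\gamma(y)>2-|t|\}.
$$
The argument of $h$ in the formula for $u_0$ exceeds $1$ precisely on $\Om_1$. Now $h$ is
$C^1$, $h'=0$ on $(-\infty,1]$, $h'<0$ on $(1,b]$, and $\gamma$ is Lipschitz. Therefore an
interior point $(y,t)$ with $t\ne0$ is singular for $u_0$ if and only if it lies in
$\Om_1$ and $\gamma$ is not differentiable at $y$.

(a) Let $S$ consist of the coordinate vectors and their opposites. Then $K$ is a cube and
$\Om$ is a polytope. Take $y$ on a diagonal of the cube with $\ve\gamma(y)=3/2$. The
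interior point $(y,1/2)$ is not singular, but $(y,t)$ is singular for all $t$ slightly
greater than $1/2$.

(c) Take $S$ from Lemma \ref{l dense}. Then $\sing(u_0)$ is dense in $\Om_1$.

(b) By (c) we only need to consider $n=3$. Let $S$ be an admissible Cantor set of positive
length on the circle. The function $\gamma$ is not differentiable on the rays through the
midpoints of the complementary arcs. The closure of the union of these rays contains all
rays through $S$. Hence the closure of $\sing(u_0)$ has positive measure.
\end{proof}

Corollary \ref{cor} leaves two natural questions open.

\medskip
\noindent{\bf Questions.} {\it Can the singular set of a solution to Newton's problem be
dense in an open set when $n=3$? Can this happen, in some dimension, for a smooth base?}

\section{Proof of Theorem \ref{t1}}\label{sec main}

In this section $c$ and $C$ are positive constants that depend only on $n$ and $M$ and may
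change from line to line, and $\ve$ is small in terms of $n$ and $M$. We use the even
convex function
$$
\Psi(x)=\sqrt{1+x^2}-1 .
$$
It is comparable to $\min\{x^2,|x|\}$, and it satisfies $\Psi(x)\le|x|\le1+\Psi(x)$ and
$\Psi(x+x')\le2\Psi(x)+2\Psi(x')$.

\subsection{A toy example}

Let $n=1$, $\Om=[-1,1]$ and $M>1$. For $f(q)=1/(1+q^2)$ we have
\begin{equation}\label{tangent}
f(q)-f(q_0)-f'(q_0)(q-q_0)=\frac{(q-q_0)^2\,(q_0^2+2qq_0-1)}{(1+q^2)(1+q_0^2)^2}
\ge c\,\Psi(q-q_0)
\end{equation}
whenever $q\ge0$ and $M\le q_0\le C$. Take $q_0=M$ and $q=|u'|$. Since $f'(M)<0$ and
$\int|u'|\,dt\le2M$, we obtain
$$
F(u)\ge F(M|t|)+c\int_{-1}^1\Psi(|u'|-M)\,dt .
$$
So $M|t|$ is the unique solution, and any deviation of $|u'|$ from $M$ has a definite cost.

On a thin plate the derivative across the plate is the dominant one, and a similar cost
appears. A competitor may try to offset it by increasing $|\nabla_yu|$. We will see that
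convexity limits the saving to $O(\ve)$ times the cost.

\subsection{The profile}

Put
$$
L(p,q)=\frac1{1+\ve^2p^2+q^2},\qquad
\omega(\tau)=\int_0^1(1+\tau\lam)^{n-2}\lam\,d\lam .
$$
For a function $h(\tau)$ write
$$
p_0=-h',\qquad q_0=h-\tau h',
$$
and let $L^0,L^0_p,L^0_q$ be the values of $L$ and its partial derivatives at $(p_0,q_0)$.
We define $h$ for $\tau\ge1$ by
\begin{equation}\label{ode}
\frac d{d\tau}\Big[\omega\,\big(L^0_p+\tau L^0_q\big)\Big]+\omega L^0_q=0,
\qquad h(1)=M,\quad h'(1)=0 .
\end{equation}

\begin{lemma}\label{l ode}
For small $\ve$ the solution of \eqref{ode} exists on an interval $[1,b]$ with $h(b)=0$
and $b\le C$. On this interval $-C\le h''\le-c$. Consequently $0\le p_0\le C$,
$M\le q_0\le C$, and $q_0'=-\tau h''\ge c$.
\end{lemma}

\begin{proof}
For $\ve=0$ the equation is equivalent to $(\tau^2\omega L_q^0)'=0$, that is, to
\begin{equation}\label{ode0}
\tau^2\omega(\tau)\,\frac{q_0}{(1+q_0^2)^2}=\mathrm{const},\qquad q_0(1)=M .
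\end{equation}
On $[1,\infty)$ the function $q/(1+q^2)^2$ has negative derivative and tends to zero,
while $\tau^2\omega$ has positive derivative. So $q_0$ is defined for all $\tau\ge1$, and
$h''=-q_0'/\tau<0$. Hence $h$ has a simple zero $b_0>1$.

The coefficient of $h''$ in \eqref{ode} is $-\omega(L_{pp}+2\tau L_{pq}+\tau^2L_{qq})$.
For $\ve=0$ it does not vanish along the solution, because $L_{qq}>0$ for $q\ge1$. Thus
the solution depends continuously on $\ve$ in $C^2[1,b_0+1]$, and the lemma follows.
\end{proof}

Extend $h$ by the constant $M$ to $\tau\le1$. We work in the $(r,t)$-plane with the
abbreviations
$$
s=r-1,\qquad\lam=1-t,\qquad\tau=s/\lam,\qquad d\mu=r^{n-2}\,dr\,dt .
$$
Consider the trapezoid
$$
\Pi=\{0\le r\le1+b,\ \ 0\le t\le w(r)\},\qquad w(r)=\min\{1,\,1-s/b\},
$$
and its double $\widehat\Pi=\{(r,t):(r,|t|)\in\Pi\}$. The segment joining $(1,1)$ and
$(2,0)$ divides $\Pi$ into the trapezoid $\Pi_0=\Pi\cap\{s\le\lam\}$ and the triangle
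$\Pi_1=\Pi\cap\{s\ge\lam\}$.

The function $\vphi_0=M-\lam\,h(s/\lam)$ is convex on $\Pi$, since $h$ is concave, and it
takes values in $[0,M]$. Its gradient is $(p_0(\tau),q_0(\tau))$, so it is nondecreasing
in both variables. Hence $u_0(y,t)=\vphi_0(\ve\gamma(y),|t|)$ belongs to $\CCC_M$. On
$\Pi_0$ we have $\vphi_0=Mt$. Over $\Pi_1$ the graph of $\vphi_0$ is a cone with vertex
above $(1,1)$. Everywhere in $\Pi$,
\begin{equation}\label{cone}
M-\vphi_0+sp_0-\lam q_0=0 .
\end{equation}

\begin{zam}\label{large}
Fix $M$, take $\ve=0$ in \eqref{ode}, and let $n\to\infty$. Then $((1+b)/2)^n\to\infty$.
Otherwise $b\to1$ along a subsequence, and $q_0$ stays bounded on $[1,b]$ by \eqref{ode0},
since $\omega(\tau)/\omega(1)\le((1+\tau)/2)^{n-2}$. This contradicts the identity
$M=\int_1^bq_0\tau^{-2}d\tau$, which follows from $(h/\tau)'=-q_0/\tau^2$. Now $b$ is
continuous in $\ve$, and
$$
\frac{|\Om|}{|\Om\setminus\Om_1|}=\frac{(1+b)^n-1}{b\,(2^n-1)}
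\ge\frac12\Big(\frac{1+b}2\Big)^{n-1}.
$$
So $|\Om_1|/|\Om|$ is close to $1$ when $n$ is large and $\ve$ is small.
\end{zam}

\subsection{Reduction to plane sections}

Call a convex function $\vphi:\widehat\Pi\to[0,M]$ a \emph{section} if it is continuous,
is strictly convex in $t$, and equals $M$ for $|t|=w(r)$. At a point where $\vphi$ is
differentiable and $\pm\vphi_t>0$, put
\begin{equation}\label{beta}
\beta[\vphi]=M-\vphi+r\vphi_r-(1\mp t)|\vphi_t|,\qquad
\sigma[\vphi]=\beta[\vphi]-\vphi_r .
\end{equation}
These are the amounts by which $M$ exceeds the values of the tangent affine function at
$(0,\pm1)$ and at $(1,\pm1)$. In particular, both are nonnegative.

\begin{propo}\label{p}
For small $\ve$, every section $\vphi$ satisfies
$$
\int_{\widehat\Pi}L(\beta[\vphi],|\vphi_t|)\,d\mu-2\int_\Pi L^0\,d\mu\ \ge\
c\Big(\int_{\widehat\Pi}|\vphi(r,t)-\vphi_0(r,|t|)|\,d\mu\Big)^2 .
$$
\end{propo}

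The set $S$ does not appear in this statement. Let us derive Theorem \ref{t1} from it.

It suffices to prove \eqref{stab} for functions $u$ that are continuous, equal to $M$ on
$\pl\Om$, and strictly convex in $t$. Indeed, let
$\Gamma=\max\{|t|,\ (\ve\gamma(y)+b|t|)/(1+b)\}$ be the gauge of $\Om$. Its square is
strictly convex in $t$. For any $u\in\CCC_M$ the functions
$$
u_j=(1-1/j)\max\{u,\ M-j(1-\Gamma)\}+M\Gamma^2/j
$$
lie in $\CCC_M$ and have the three properties. They converge to $u$ almost everywhere
together with their gradients, so both sides of \eqref{stab} pass to the limit.

For such a function $u$ and for $\eta\in\pl K$, the function
$\vphi(r,t)=u(r\eta/\ve,t)$ is a section. In the coordinates $(\eta,r,t)$, Lebesgue
measure has the form $dm(\eta)\,d\mu$ with a finite measure $m$ on $\pl K$, and
$m(\pl K)\,\mu(\widehat\Pi)=|\Om|$.

Let $u$ be differentiable at $(y,t)=(r\eta/\ve,t)$, with $\pm u_t>0$. Since $K$ contains
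the unit ball, all points $(y',\pm1)$ with $|y'|\le1/\ve$ belong to $\Om$. Therefore
$$
u+\langle\nabla_yu,\ y'-y\rangle+u_t\,(\pm1-t)\le M .
$$
We maximize over $y'$ and use $\langle\nabla_yu,y\rangle=r\vphi_r$. This gives
$|\nabla_yu|\le\ve\beta[\vphi]$, and hence
\begin{equation}\label{relax}
f(\nabla u)\ge L(\beta[\vphi],|\vphi_t|)\quad\text{almost everywhere.}
\end{equation}
On the other hand, $f(\nabla u_0)=L^0$ almost everywhere, because $|\nabla\gamma|=1$.
Integrating the inequality of Proposition \ref{p} over $\eta$ and applying \eqref{relax}
and the Cauchy--Schwarz inequality, we obtain \eqref{stab}.

It remains to prove Proposition \ref{p}.

\subsection{Symmetrization}

Fix a section $\vphi$. For $(r,t)\in\Pi$ the function $\vphi(r,\cdot)$ has a unique
nonempty sublevel set of length $2t$. Write it as $[a-t,\,a+t]$ with $a=a(r,t)$, and put
\begin{equation}\label{Phi}
\Phi(r,t)=\vphi(r,a+t)=\vphi(r,a-t).
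\end{equation}
This is the Steiner symmetrization of $\vphi$. It is convex, being the minimum over $a'$
of $\max\{\vphi(r,a'+t),\,\vphi(r,a'-t)\}$. Let $\psi=\Phi-\vphi_0$. Then
\begin{equation}\label{bdry}
\psi=a=0\ \text{ for }t=w(r),\qquad\psi(r,0)\ge0\ \text{ for }0\le r\le2 .
\end{equation}

When $(r,t)$ is an interior point of $\Pi$, the slopes $\pm\vphi_t$ near $(r,a\pm t)$ and
the slope $\Phi_t$ near $(r,t)$ are bounded away from $0$ and $\infty$. Hence in
$\Int\Pi$ the function $a$ is locally Lipschitz, and the two maps
$(r,t)\mapsto(r,a\pm t)$ are locally bi-Lipschitz. Their images are disjoint and cover
$\widehat\Pi$ up to a null set. The absolute values of their Jacobians are
$$
\theta_\pm=1\pm a_t\in[0,2].
$$
Denote by $p_\pm,\,q_\pm,\,\beta_\pm,\,\sigma_\pm$ the values of
$\vphi_r,\,|\vphi_t|,\,\beta[\vphi],\,\sigma[\vphi]$ at $(r,a\pm t)$. They are defined
almost everywhere in $\Pi$. By \eqref{beta},
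\begin{equation}\label{sigmapm}
\sigma_\pm=M-\Phi+sp_\pm-(\lam\mp a)q_\pm,\qquad\beta_\pm=\sigma_\pm+p_\pm .
\end{equation}
Note also that $|a|\le\lam$.

Differentiating \eqref{Phi}, we get $\theta_\pm q_\pm=\Phi_t$ and
$p_\pm\pm q_\pm a_r=\Phi_r$. Put
$$
\sigma=M-\Phi+s\Phi_r-\lam\Phi_t=-\psi+s\psi_r-\lam\psi_t,
$$
where the second equality is \eqref{cone}. Summing over the two signs, we find
\begin{equation}\label{means}
\sum\theta_\pm(q_\pm-q_0)=2\psi_t,\qquad\sum\theta_\pm\sigma_\pm=2\sigma,\qquad
\sum\theta_\pm(\beta_\pm-p_0)=2(\psi_r+\sigma).
\end{equation}
In particular, $\sigma\ge0$.

The following elementary lemma is proved in Section \ref{sec tech}.

\begin{lemma}\label{l taylor}
For small $\ve$ and all $\beta\ge0$, $q\ge0$,
$$
L(\beta,q)\ge L^0+L^0_p(\beta-p_0)+L^0_q(q-q_0)+c\,\Psi(q-q_0)-C\ve\,\Psi(\beta-p_0).
$$
\end{lemma}

Let $\Delta$ be the left-hand side in Proposition \ref{p}, so that
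$$
\Delta=\int_\Pi\sum\theta_\pm\big(L(\beta_\pm,q_\pm)-L^0\big)\,d\mu .
$$
Define
$$
G=\sum\theta_\pm\Psi(q_\pm-q_0),\qquad H=\sum\theta_\pm\Psi(\beta_\pm-p_0),
$$
and the three nonnegative numbers
$$
E_1=\int_\Pi G\,d\mu,\qquad E_2=\int_0^2\psi(r,0)\,r^{n-2}dr,\qquad
E_3=\int_{\Pi_1}\frac\sigma\lam\,d\mu .
$$
They are finite: the gradient of a bounded convex function on $\Pi$ is integrable, and
$\sigma/\lam\le C(|\psi|/\lam+|\nabla\psi|)$ on $\Pi_1$. We have $L_p^0=0$ on $\Pi_0$ and
$|L^0_p|\le C\ve^2$ on $\Pi_1$. So Lemma \ref{l taylor} and \eqref{means} give
\begin{equation}\label{Delta}
\Delta\ge2\int_\Pi(L^0_p\psi_r+L^0_q\psi_t)\,d\mu+cE_1-C\ve^2E_3-C\ve\int_\Pi H\,d\mu .
\end{equation}
We estimate the two integrals in turn.

\subsection{The first variation}

\begin{lemma}\label{l first}
$\displaystyle\int_\Pi(L^0_p\psi_r+L^0_q\psi_t)\,d\mu\ge c\,(E_2+E_3)$.
\end{lemma}

\begin{proof}
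The vector field $V=r^{n-2}(L^0_p,L^0_q)$ is bounded and piecewise smooth, and it is
continuous away from $(1,1)$. On $\Pi_0$ it equals $r^{n-2}(0,L_q(0,M))$, so there it is
divergence free and tangent to the side $r=0$. On $\Pi_1$ its derivatives are $O(1/\lam)$,
which is integrable, and
$$
N:=\lam\Div V=r^{n-2}\big((L^0_p)'+\tau(L^0_q)'\big)+(n-2)\,\lam\,r^{n-3}L^0_p,
$$
where primes denote derivatives in $\tau$. By Lemma \ref{l ode},
$$
N=r^{n-2}\,\tau\,L_{qq}(p_0,q_0)\,q_0'+O(\ve^2)\ge c .
$$

Use $(\tau,\lam)\in[1,b]\times(0,1]$ as coordinates on $\Pi_1$. Then $r=1+\tau\lam$ and
$dr\,dt=\lam\,d\tau\,d\lam$. Since $\tau\omega'+2\omega=(1+\tau)^{n-2}$, equation
\eqref{ode} gives
\begin{equation}\label{balance}
\int_0^1\lam N\,d\lam=\omega\big((L^0_p)'+\tau(L^0_q)'\big)+\omega'L^0_p
=-(1+\tau)^{n-2}L^0_q .
\end{equation}

Both $\psi$ and $V$ are bounded and belong to $W^{1,1}(\Pi)$, so we may integrate by
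parts. By \eqref{bdry}, the only boundary term comes from the side $t=0$. Its part with
$0\le r\le2$ equals $|L_q(0,M)|\,E_2$. We rewrite the remaining part by means of
\eqref{balance}. With $\tilde\psi(\tau,\lam)$ denoting $\psi$ in the new coordinates, the
result is
$$
\int_\Pi\langle V,\nabla\psi\rangle\,dr\,dt=|L_q(0,M)|\,E_2+
\int_1^b\!\!\int_0^1N\,\big[\lam\tilde\psi(\tau,1)-\tilde\psi(\tau,\lam)\big]\,d\lam\,d\tau .
$$
Now $\pl_\lam(\tilde\psi/\lam)=\sigma/\lam^2$. Therefore the square bracket equals
$\lam\int_\lam^1\sigma(\tau,l)\,l^{-2}dl$. It is nonnegative, and its integral over
$\lam\in(0,1)$ is $\frac12\int_0^1\sigma\,d\lam$. Thus the double integral is at least
$c\iint\sigma\,d\lam\,d\tau\ge cE_3$.
\end{proof}

\subsection{The error term}

\begin{lemma}\label{l error}
$\displaystyle\int_\Pi H\,d\mu\le C(E_1+E_2+E_3)$.
\end{lemma}

\begin{proof}
The sum of the two numbers $\theta_\pm(q_\pm-q_0)=\Phi_t-\theta_\pm q_0$ is $2\psi_t$, and
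their difference is $-2q_0a_t$. Since $q_0>1$, Jensen's inequality yields
\begin{equation}\label{G}
\Psi(\psi_t)\le G/2,\qquad\Psi(a_t)\le G/2 .
\end{equation}
Put $e_\pm=\theta_\pm(\beta_\pm-p_0)$. We claim that
$$
\theta_\pm\Psi(\beta_\pm-p_0)\le C\big(\Psi(e_\pm)+G\big).
$$
This is clear if $\theta_\pm\ge1/2$. If $\theta_\pm<1/2$, then $|a_t|>1/2$, so $G\ge c$,
while the left-hand side is at most $|e_\pm|\le1+\Psi(e_\pm)$. It therefore suffices to
estimate the integral of $\Psi(e_\pm)$. We treat $\Pi_1$ and $\Pi_0$ separately.

\medskip
{\bf [1]} \emph{The triangle $\Pi_1$.} Express $p_\pm$ from \eqref{sigmapm} and $p_0$ from
\eqref{cone}. Using $\theta_\pm q_\pm=q_0+\psi_t$, we get
$$
e_\pm=\Big(1+\frac1s\Big)\theta_\pm\sigma_\pm+
\frac{\theta_\pm\psi+(\lam\mp a)\psi_t\mp q_0\,(a+\lam a_t)}s .
$$
Here $|a|\le\lam\le s$, and $0\le\theta_\pm\sigma_\pm\le2\sigma$ by \eqref{means}. Hence
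\begin{equation}\label{e1}
|e_\pm|\le C\Big(\frac\sigma\lam+|\psi_t|+|a_t|+\frac{|\psi|}s+\frac{|a|}s\Big).
\end{equation}
For fixed $r$, the set $\{t:(r,t)\in\Pi_1\}$ is an interval of length at most $s$. At its
endpoint $t=w(r)$ both $\psi$ and $a$ vanish. So $|\psi|/s$ does not exceed the mean value
of $|\psi_t|$ over the interval, and by Jensen's inequality
$\int\Psi(\psi/s)\,dt\le\int\Psi(\psi_t)\,dt$ there. The same holds for $a$. Together with
\eqref{G}, \eqref{e1} and $\Psi(\sigma/\lam)\le\sigma/\lam$, this gives
$$
\int_{\Pi_1}\Psi(e_\pm)\,d\mu\le C(E_1+E_3).
$$

{\bf [2]} \emph{The trapezoid $\Pi_0=\{0\le t\le1,\ 0\le r\le2-t\}$.} Here $p_0=0$, so
$e_\pm\ge0$, and by \eqref{means}
$$
0\le e_\pm\le2(\psi_r+\sigma)=2(r\psi_r-\psi-\lam\psi_t).
$$
Thus we only need an upper bound for $\psi_r$. The function $\psi$ is convex on $\Pi_0$,
since $\vphi_0$ is affine there. Let $(r',t')=(1+r/2,\ t/2)\in\Pi_0$ be the midpoint
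between $(r,t)$ and the vertex $(2,0)$. Then
$$
(2-r)\psi_r-t\psi_t\le2\big(\psi(r',t')-\psi(r,t)\big).
$$
Put $\chi=|\psi|/(2-r)$. Since $t\le2-r=2(2-r')$, we obtain
$\psi_r\le|\psi_t|+\chi(r',t')+2\chi(r,t)$. Consequently
\begin{equation}\label{e0}
0\le e_\pm\le C\big(|\psi_t|+\chi(r,t)+\chi(r',t')\big).
\end{equation}

The map $(r,t)\mapsto(r',t')$ has Jacobian $1/4$, and $r'\ge r$. Hence
$$
\int_{\Pi_0}\Psi(\chi(r',t'))\,d\mu\le4\int_{\Pi_0}\Psi(\chi)\,d\mu .
$$
For fixed $r$, the set $\{t:(r,t)\in\Pi_0\}$ is an interval of length at most $2-r$ with
endpoint $0$. On it $\chi$ does not exceed $\psi(r,0)/(2-r)$ plus the mean value of
$|\psi_t|$. Using $\Psi(x)\le|x|$ for the first term and Jensen's inequality for the
second, we get
$$
\int\Psi(\chi)\,dt\le2\psi(r,0)+2\int\Psi(\psi_t)\,dt .
$$
By \eqref{G} and \eqref{e0}, $\int_{\Pi_0}\Psi(e_\pm)\,d\mu\le C(E_1+E_2)$.
\end{proof}

We can now finish the proof of Proposition \ref{p}. By \eqref{Delta} and Lemmas
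\ref{l first} and \ref{l error},
$$
\Delta\ge(c-C\ve)(E_1+E_2+E_3).
$$
So $\Delta\ge cE_1$ for small $\ve$.

At the level $\Phi(r,t)$, the sublevel sets of $\vphi(r,\cdot)$ and $\Phi(r,|\cdot|)$
differ by the translation $a$. Hence the $L^1$ distance between these two functions is at
most $2\int|a|\,\Phi_t\,dt\le C\int(|a|+|\psi_t|)\,dt$. In view of \eqref{bdry},
$$
I:=\int_{\widehat\Pi}|\vphi(r,t)-\vphi_0(r,|t|)|\,d\mu\le C\int_\Pi(|\psi_t|+|a_t|)\,d\mu .
$$
Jensen's inequality and \eqref{G} give $\Psi(I)\le CE_1$. Since $I\le C$, it follows that
$I^2\le CE_1\le C\Delta$. Proposition \ref{p} and Theorem \ref{t1} are proved.
\hfill$\Box$

\section{Proof of Theorem \ref{t2}}

We use standard facts about convex bodies, all of which can be found in \cite{S}. Suppose
that \eqref{ext} fails. We will construct so many other minimizers that $f$ must be affine
on an open set.

\subsection{Localization}

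Let $D_0=\epi u\cap\{z\le M+1\}\subset\RRR^{n+1}$. Some extreme point of $\epi u$ has an
open neighborhood in $\{z<M+1\}$ that contains no singular points. By Straszewicz's
theorem, this neighborhood contains an exposed point of $D_0$. It then contains the support
sets of $D_0$ for an open set of outward normals. Almost every normal exposes a single
point. So the neighborhood contains an exposed point $P_0$ whose normal $\nu_0$ is neither
horizontal nor vertical.

Since $P_0$ is regular, it lies on the graph over an interior point of $\Om$. At that
point $\nabla u\ne0$, and hence $0<u<M$. Choose an open ball $U$ centered at $P_0$ such
that $\overline U\subset\Int\Om\times(0,M)$ and all points of $\pl D_0\cap U$ are regular.

Call a convex body $D$ a \emph{competitor} if $D\setminus U=D_0\setminus U$. Competitors
correspond to functions in $\CCC_M$, and the gradients of these functions are uniformly
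bounded on the projection of $U$. When comparing competitors, we may therefore cut off $f$
outside a large ball. As in \cite{BG}, the resistance then takes the form
$$
\FFF(D)=\int_{\pl D}g(\nu)\,d\mathcal H^n .
$$
Here $\nu=(\nu',\nu_z)$ is the outward normal, $g(\nu)=|\nu_z|\,f(\nu'/|\nu_z|)$ for
$\nu_z<0$, and $g(\nu)=0$ otherwise. The function $g$ is continuous, so $\FFF$ is
continuous in the Hausdorff metric. The body $D_0$ minimizes $\FFF$ among competitors.

Take a small closed ball $B$ that is disjoint from $D_0$ and close to $P_0$, and put
$D_1=\conv(D_0\cup B)$. Each point of $D_1\setminus D_0$ lies on a segment $[A,P]$ with
$A\in B$ that meets $D_0$ only at $P$. Separating this segment from $\Int D_0$, we find an
outward normal $\nu$ at $P$ with $\langle A-P,\nu\rangle\ge0$. As $B$ shrinks to $P_0$,
such normals tend to $\nu_0$, because $P_0$ is regular. The points $P$ then tend to $P_0$,
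because $\nu_0$ exposes $P_0$. Hence we can fix $B$ so that
\begin{equation}\label{inU}
Q:=\overline{D_1\setminus D_0}\subset U .
\end{equation}

\subsection{Iterated nose stretching}

Let $\MMM$ be the set of convex bodies $D$ such that $D_0\subset D\subset D_1$,
$\FFF(D)=\FFF(D_0)$, and all points of $\pl D\cap U$ are regular. It contains $D_0$, and
all its members are minimizing competitors.

\begin{lemma}\label{l nose}
If $D\in\MMM$, $A\in B$ and $0<\alpha<1$, then the body
$D^\alpha=\conv\big(D\cup[\alpha D+(1-\alpha)A]\big)$ belongs to $\MMM$.
\end{lemma}

\begin{proof}
We may assume that $A\notin D$ and that $A$ is the origin. Then
$D^\alpha=\bigcup_{\alpha\le\kappa\le1}\kappa D\subset D_1$. The rays from $A$ that meet
$D$ form a convex cone. Call the point of $D$ nearest to $A$ on such a ray an \emph{entry
point}. All entry points lie in the compact set $Q\cap\pl D$, which consists of regular
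points by \eqref{inU}.

A point of $\pl D^\alpha\cap U$ either belongs to $\pl D$, or has the form $\kappa P$ with
an entry point $P$ and $\alpha\le\kappa<1$. In both cases it is a regular boundary point of
a convex body contained in $D^\alpha$, namely $D$ or $\kappa D$. Hence it is regular for
$D^\alpha$.

It remains to compute $\FFF(D^\alpha)$. Let $X$ be the integral of $g$ over the part of
$\pl D$ formed by the entry points of the interior rays of the cone. Let $Y$ be the
integral of $g$ over the part of the boundary of the cone that lies between $A$ and the
entry points. By homogeneity,
\begin{equation}\label{out}
\FFF(D^\alpha)=\FFF(D)+(1-\alpha^n)(Y-X).
\end{equation}

For the opposite variation, we show in Section \ref{sec tech} that
\begin{equation}\label{in}
\FFF\big(D\cap(1+\delta)D\big)=\FFF(D)-n\delta\,(Y-X)+o(\delta)
\quad\text{as }\delta\to0^+ .
\end{equation}
The set $D\setminus(1+\delta)D$ lies within distance $O(\delta)$ of the entry points. So
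$D\cap(1+\delta)D$ is a competitor for small $\delta$. Since $D$ is a minimizer,
\eqref{out} and \eqref{in} together force $X=Y$. Thus $\FFF(D^\alpha)=\FFF(D)$.
\end{proof}

The lemma can be applied repeatedly. Apply it with points $A_1,\dots,A_k\in B$ in
succession and let $\alpha\to0$. By continuity,
$\FFF(\conv(D_0\cup\{A_1,\dots,A_k\}))=\FFF(D_0)$. One more passage to the limit gives
\begin{equation}\label{const}
\FFF\big(\conv(D_0\cup B')\big)=\FFF(D_0)\quad\text{for every convex body }B'\subset B .
\end{equation}

\subsection{End of the proof}

Let $B'$ be a ball in $\Int B$, and let $v(\xi)$ be the value of its support function at
$(\xi,-1)$. The function $v$ is smooth, and $v''>0$. Since $B'$ is disjoint from $D_0$,
its support function exceeds that of $D_0$ on a nonempty open set of directions, and these
directions are close to $\nu_0$. Choose an open ball $O\subset\RRR^n$ such that this set
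contains the directions $(\xi,-1)$ for all $\xi\in O$. The cut-off of $f$ does not affect
$O$.

Let $\zeta\in C_c^\infty(O)$. For small $|\delta|$, replacing $v$ by $v+\delta\zeta$ turns
$B'$ into another convex body contained in $B$. In $\conv(D_0\cup B')$ this changes only
the smooth piece of the boundary with slopes in $O$. On that piece the slope $\xi$ is
attained over the point $x=\nabla(v+\delta\zeta)(\xi)$. By \eqref{const}, the polynomial
$$
\delta\mapsto\int_Of(\xi)\det(v''+\delta\zeta'')\,d\xi
$$
is constant. Its coefficient of $\delta^n$ vanishes, so
\begin{equation}\label{det}
\int_Of\det\zeta''\,d\xi=0\quad\text{for all }\zeta\in C_c^\infty(O).
\end{equation}

Fix $\zeta_1\in C_c^\infty(O)$ and a unit vector $e$. Choose $\zeta_0\in C^\infty_c(O)$
equal to $\frac12(|\xi|^2-\langle\xi,e\rangle^2)$ near the support of $\zeta_1$. There the
cofactor matrix of $\zeta_0''$ is $e\otimes e$. Put $\zeta=\zeta_0+\delta\zeta_1$ in
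\eqref{det} and take the coefficient of $\delta$. This gives
$\int f\,\pl_e^2\zeta_1\,d\xi=0$. Hence all second distributional derivatives of $f$
vanish in $O$, and $f$ is affine there. This contradiction proves Theorem \ref{t2}.
\hfill$\Box$

\section{Proofs of technical statements}\label{sec tech}

\subsection{Proof of Lemma \ref{l dense}}

The admissible sets form an open subset of the complete metric space of nonempty closed
subsets of the sphere. Fix an open ball $O\subset\RRR^{n-1}$. By Baire's theorem, it
suffices to find a dense open family of sets $S$ for which $\gamma$ is not differentiable
at some point of $O$.

Start with any finite admissible set $S_0$. Choose $y\in O$ such that
$\langle\cdot,y\rangle$ attains its maximum on $S_0$ at a single vector $v$, and $y$ is
not parallel to $v$. The unit vectors $v'$ with $\langle v',y\rangle=\langle v,y\rangle$
form a sphere of dimension $n-3\ge1$. So we can choose such a $v'\ne v$ arbitrarily close
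to $v$. Let $J\subset O$ be a segment centered at $y$ and parallel to $v-v'$. Take it so
short that at each of its points both $v$ and $v'$ give a larger scalar product than all
other vectors of $S_0$.

Any $S$ sufficiently close to $S_0\cup\{v'\}$ splits into a part near $v$, a disjoint part
near $v'$, and a remainder that does not affect $\gamma$ on $J$. The difference of the
maxima over the first two parts is continuous on $J$ and has opposite signs at the
endpoints. At a zero of this difference, the maximum defining $\gamma$ is attained at two
different vectors. Since finite sets are dense, the lemma follows. \hfill$\Box$

\subsection{Proof of Lemma \ref{l taylor}}

Let $\ell(x,q)=1/(1+x^2+q^2)$. All derivatives of $\ell$ are bounded. Put $x=\ve\beta$ and
$x_0=\ve p_0$. The first order Taylor remainder of $L$ at $(p_0,q_0)$ is $R_1+R_2+R_3$,
where
\begin{align*}
R_1&=\ell(x_0,q)-\ell(x_0,q_0)-\ell_q(x_0,q_0)(q-q_0),\\
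R_2&=\ell(x,q)-\ell(x_0,q)-\ell_x(x_0,q)(x-x_0),\\
R_3&=\big(\ell_x(x_0,q)-\ell_x(x_0,q_0)\big)(x-x_0).
\end{align*}
The first two derivatives of $\ell(x_0,\cdot)-\ell(0,\cdot)$ are uniformly $O(\ve)$. So
\eqref{tangent} gives $R_1\ge(c-C\ve)\Psi(q-q_0)$. Next,
$$
|R_2|\le C\min\{|x-x_0|^2,\ |x-x_0|\}\le C\ve\,\Psi(\beta-p_0).
$$
Finally,
$$
|R_3|\le C\ve\min\{|q-q_0|,1\}\,|\beta-p_0|\le C\ve\big(\Psi(q-q_0)+\Psi(\beta-p_0)\big),
$$
as one sees by considering the cases $|\beta-p_0|\le1$ and $|\beta-p_0|>1$. Adding the
three estimates proves the lemma. \hfill$\Box$

\subsection{Proof of formula \eqref{in}}

Put $W=D\cup(1+\delta)D$ and
$\widehat W=\conv W=\bigcup_{1\le\kappa\le1+\delta}\kappa D$. For small $\delta$ there is a
fixed ball contained in both $D$ and $(1+\delta)D$. With respect to its center, these two
bodies, their intersection, $W$ and $\widehat W$ all have uniformly Lipschitz radial
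functions $\rho$. For each of them
\begin{equation}\label{radial}
\FFF=\int_{S^n}\frac{\rho(e)^n\,g(\nu)}{\langle\nu,e\rangle}\,de,
\end{equation}
where $\nu$ is the outward normal at the boundary point in direction $e$. The denominator
is uniformly bounded below.

The radial functions of the intersection and of $W$ are the minimum and the maximum of
those of $D$ and $(1+\delta)D$. Two Lipschitz functions have equal gradients almost
everywhere on the set where they coincide. Hence
$$
\FFF\big(D\cap(1+\delta)D\big)+\FFF(W)=\FFF(D)+(1+\delta)^n\FFF(D).
$$
Further, $\widehat W=(1+\delta)D^\alpha$ with $\alpha=1/(1+\delta)$. So by \eqref{out},
$$
\FFF(\widehat W)=(1+\delta)^n\FFF(D)+\big((1+\delta)^n-1\big)(Y-X).
$$
Therefore \eqref{in} is equivalent to the estimate $\FFF(W)-\FFF(\widehat W)=o(\delta)$.

Each point of $\pl\widehat W\setminus W$ has the form $\kappa P$, where
$1\le\kappa\le1+\delta$ and $P$ is the entry point of a boundary ray of the cone. The set
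of all such points has area $O(\delta)$. So the radial functions of $W$ and $\widehat W$
differ only on a set of directions of measure $O(\delta)$.

Consider one of these directions. Since $D\subset W\subset\widehat W$ and $\widehat W$ lies
within $O(\delta)$ of $D$, the boundary points of $W$ and $\widehat W$ in this direction
both lie within $O(\delta)$ of the corresponding point $P$. The normal to $\widehat W$ at
$\kappa P$ is the normal to $D$ at $P$. For almost every such direction, the normal to $W$
is a normal to $D$ at some point within $O(\delta)$ of $P$. The points $P$ range over a
subset of the compact set $Q\cap\pl D$ of regular points, so the two normals differ by
$o(1)$ uniformly.

Thus the integrands in \eqref{radial} for $W$ and $\widehat W$ differ by $o(1)$ on a set
of measure $O(\delta)$, and they coincide almost everywhere outside it. This proves
\eqref{in}. \hfill$\Box$

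\end{document}
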